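# Link Analysis and Stability: A Proof in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Zheng and Jordan proved that the HITS authority vector moves little when a few links of one page are changed, provided that out-degrees are bounded and the eigengap is large enough. We give a short, self-contained proof that uses neither matrix norms nor eigenvalue perturbation bounds. In the plane containing the old and new authority vectors, each graph is summarized by one complex number, a sum of squares with one term per page. Editing a page changes one term, and the theorem follows by factoring a difference of squares. The resulting bound is stronger than the original, and an explicit family of graphs attains it. We also prove their PageRank theorem, in a stronger form, by summing a single inequality.

## 1 Introduction

HITS [Kleinberg, 1998] and PageRank [Brin and Page, 1998] score the pages of a directed graph by the entries of a principal eigenvector. Ng, Zheng and Jordan [2001] asked how far these scores can move when the graph is edited. Their main result on HITS says that changing $k$ links of one page has little effect if the eigengap is large in terms of $k$ and the maximum out-degree. Their companion result bounds the change in PageRank in terms of the reset probability and the scores of the edited pages.

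The original HITS proof quotes an invariant subspace theorem of Stewart and Sun [1990] to find a new eigenvector near the old one. A second argument then shows that this eigenvector is still the principal one. Shorter proofs can be assembled from the variant of the Davis–Kahan theorem in [Yu et al., 2015], or from the curvature lemma of Vu and Lei [2012]. All of these pass through a general perturbation inequality and an estimate of the norm of a perturbation matrix.

We work directly with the rows of the adjacency matrix and reduce the theorem to a comparison of two complex numbers. The identity behind the reduction is a classical one from line fitting (Section 5). Theorems 1 and 3 below contain the theorems with the same numbers in [Ng et al., 2001], with no additional hypotheses. Section 6 compares the proofs with earlier ones.

## 2 An Example

The idea can be seen in an example from [Ng et al., 2001]. There are two sites. The first receives links from 103 pages, and the second from 100 other pages. We then add $\ell$ pages that link to both.

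Record the links of each page as a complex number: $1$ for the first site, $\mathrm i$ for the second, and $1+\mathrm i$ for both. The squares of these numbers add up to

$$103\cdot 1^2+100\cdot \mathrm i^2+\ell\,(1+\mathrm i)^2=3+2\ell\,\mathrm i .$$

Equation (3) below shows that the authority vector points along a square root of this sum. Its angle with the axis of the first site is therefore $\frac12\arctan(2\ell/3)$. For $\ell=1,2,3,4$ this is about $17^\circ,27^\circ,32^\circ,35^\circ$. Measured from the other axis, these are the angles $73^\circ,63^\circ,58^\circ,55^\circ$ reported by Ng et al.

At $\ell=0$ the sum equals the eigengap, $3$. It is close to the origin, so a few new terms change its direction a great deal. A sum far from the origin would hardly turn. The same reasoning applies to any number of sites, because the two vectors that we want to compare always lie in a plane.

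## 3 Overview of HITS and PageRank

There are $n\ge2$ pages. A tilde marks a quantity computed after the edit, and $\|\cdot\|$ is Euclidean length.

### 3.1 HITS algorithm

Let $A$ be the adjacency matrix, whose $j$th row is the 0–1 indicator vector of the pages to which page $j$ links. The authority vector $a$ is a nonnegative unit eigenvector of $S=A^TA$ for its largest eigenvalue. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $S$, the *eigengap* is $\delta=\lambda_1-\lambda_2$.

We need only the usual description of the first two eigenvalues. For unit vectors $x$:

- $\|Ax\|^2\le\lambda_1$, with equality exactly at the principal eigenvectors;
- $\|Ax\|^2\le\lambda_1-\delta$ when $x\perp a$.

Since $a$ and $\tilde a$ are nonnegative, the angle $\theta$ between them lies in $[0,\pi/2]$. This is our only use of nonnegativity. Any principal unit eigenvectors will do, once their signs are chosen so that $a^T\tilde a\ge0$.

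### 3.2 PageRank algorithm

Let $M$ be the row-stochastic matrix of a surfer who follows a random outgoing link, with any fixed convention for pages without links. At each step, with probability $\gamma\in(0,1]$, the surfer instead resets to a uniformly random page. The PageRank vector $p$ is the stationary distribution of this process:

$$p_j=\frac{\gamma}{n}+(1-\gamma)\sum_i p_iM_{ij}. \tag{1}$$

## 4 Analysis of Algorithms

### 4.1 Analysis of HITS

Part (b) of the following theorem is the result of Ng et al. Part (a) is the stronger statement that the proof gives directly.

**Theorem 1.** *Let $S=A^TA$ have eigengap $\delta>0$. Suppose that at most $k$ links in total are added to or deleted from one page, whose out-degree is at most $d$. Put $\eta=\sqrt{k(k+4d)}$.*

*(a) If $\eta<\delta$, then the angle $\theta$ between $a$ and $\tilde a$ satisfies*

$$\theta<\frac\pi4\qquad\text{and}\qquad \sin2\theta\le\frac{\eta}{\delta}. \tag{2}$$

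*(b) Let $\varepsilon>0$ and $\alpha=\varepsilon\delta/(4+\sqrt2\,\varepsilon)$. If $k<(\sqrt{d+\alpha}-\sqrt d)^2$, then $\|a-\tilde a\|\le\varepsilon$.*

**Proof.** (a) Take a two-dimensional subspace containing $a$ and $\tilde a$, and identify it isometrically with $\mathbb C$ so that $a=1$ and $\tilde a=e^{\mathrm i\theta}$. Let $z_j\in\mathbb C$ be the orthogonal projection of row $j$ of $A$ onto this plane, and put $Z=\sum_j z_j^2$. Define $\tilde z_j$ and $\tilde Z$ from $\tilde A$ in the same way.

For the unit vector $x=e^{\mathrm it}$ of the plane, $(Ax)_j=\operatorname{Re}(z_je^{-\mathrm it})$. Since $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}(w^2)$,

$$2\|Ax\|^2=\sum_j|z_j|^2+\operatorname{Re}\big(Ze^{-2\mathrm it}\big). \tag{3}$$

The left side is largest at $t=0$, so $Z$ is real and nonnegative. From $t=0$ to $t=\pi/2$, the left side falls by at least $2\delta$ and the right side falls by $2Z$. Hence $Z\ge\delta$. The corresponding expression for $\tilde A$ is largest at $t=\theta$, so $\tilde Z=|\tilde Z|e^{2\mathrm i\theta}$.

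Only one row changes, say from $r$ to $\tilde r$, with projections $z$ and $\tilde z$. Apart from zeros, $\tilde r-r$ has at most $k$ entries $\pm1$, and $\tilde r+r$ has at most $k$ ones and at most $d$ twos. Projection does not increase length, so

$$|\tilde Z-Z|=|\tilde z-z|\,|\tilde z+z|\le\sqrt k\,\sqrt{k+4d}=\eta. \tag{4}$$

As $\eta<Z$, the point $\tilde Z$ has positive real part, and so $2\theta<\pi/2$. The distance from $Z$ to the line through $0$ and $\tilde Z$ is $Z\sin2\theta$, and by (4) it is at most $\eta$. This proves (2).

(b) The hypothesis says that $k+2\sqrt{dk}<\alpha$. Thus $\eta<\alpha<\min(\delta,\varepsilon\delta/4)$, and (a) applies. A chord is no longer than its arc, and $\theta\le\sin2\theta$ on $[0,\pi/4]$ by concavity. Therefore

$$\|a-\tilde a\|\le\theta\le\sin2\theta\le\eta/\delta<\varepsilon/4. \qquad\square$$

There is no need to check that a second eigenvector has not overtaken the first, because $\tilde a$ was an arbitrary principal eigenvector from the start. Its uniqueness up to sign is a consequence of (2). No principal eigenvector of $\tilde S$ is orthogonal to $a$, so the principal eigenspace of $\tilde S$ has dimension one.

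The proof also covers edits to several pages. Suppose page $j$ has out-degree at most $d_j$ and at most $k_j$ of its links change. Applying (4) to each changed term gives (a) with $\eta=\sum_j\sqrt{k_j(k_j+4d_j)}$, again provided that $\eta<\delta$.

We next show that actual link graphs attain the bound.

**Theorem 2.** *For all integers $1\le k\le d$, there is a graph with maximum out-degree $d$ and eigengap $\delta=k+4d>\eta$ in which adding $k$ links to one page gives $\sin2\theta=\eta/\delta$.*

**Proof.** Take disjoint sets $D$ and $K$ of $d$ and $k$ pages, with no outgoing links. Let $u$ and $v$ be their indicator vectors, scaled to unit length. Add $k+4$ pages that each link to all of $D$, and $d-1$ pages that each link to all of $K$. Then

$$S=(k+4)d\,uu^T+(d-1)k\,vv^T,$$

so $a=u$, $\delta=k+4d$ and $\eta=\sqrt{k\delta}<\delta$.

Now let one of the pages linking to $D$ also link to all of $K$. Every row of $\tilde A$ lies in the span of $u$ and $v$, and hence so does $\tilde a$. Taking $u=1$ and $v=\mathrm i$, we have $Z=\delta$ and

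$$\tilde Z=\delta-d+(\sqrt d+\mathrm i\sqrt k)^2=4d+2\mathrm i\sqrt{dk}.$$

Thus $|\tilde Z|=2\sqrt{d\delta}$, and $\sin2\theta=\operatorname{Im}\tilde Z/|\tilde Z|=\sqrt{k/\delta}=\eta/\delta$. $\square$

### 4.2 Analysis of PageRank

For PageRank, we measure how much probability mass the old and new vectors share.

**Theorem 3.** *Let the reset probability be $\gamma\in(0,1]$. Suppose that the outgoing links of the pages in a set $P$ are changed arbitrarily, so that $M$ and $\tilde M$ agree in all rows outside $P$. Then*

$$\|p-\tilde p\|_1\le\frac{2(1-\gamma)}{\gamma}\sum_{i\in P}\min(p_i,\tilde p_i)\le\frac2\gamma\sum_{i\in P}p_i. \tag{5}$$

The last expression is the bound of Ng et al.

**Proof.** Put $m_i=\min(p_i,\tilde p_i)$ and $s=\sum_i m_i$. Since $|p_i-\tilde p_i|=p_i+\tilde p_i-2m_i$, we have $\|p-\tilde p\|_1=2(1-s)$. For every $j$,

$$m_j\ge\frac\gamma n+(1-\gamma)\sum_{i\notin P}m_iM_{ij},$$

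because by (1) the right side is a lower bound for both $p_j$ and $\tilde p_j$. Summing over $j$ gives $s\ge\gamma+(1-\gamma)\big(s-\sum_{i\in P}m_i\big)$. This rearranges to $\gamma(1-s)\le(1-\gamma)\sum_{i\in P}m_i$, which proves (5). $\square$

## 5 Line Fitting and HITS

Regard the rows $r_j$ of $A$ as data points. For a unit vector $x$, the sum of their squared distances from the line $\mathbb Rx$ is $\sum_j\|r_j\|^2-\|Ax\|^2$. So HITS finds the best-fitting line through the origin.

For points in the complex plane, it is classical that this line points along a square root of $\sum_j z_j^2$ whenever the sum is nonzero; see, for example, [Minda and Phelps, 2008]. Equation (3) is that fact, and the same doubling of angles underlies Mohr's circle. Restricting a quadratic form to the span of two vectors is also an established device in the study of Rayleigh quotients (see [Zhu et al., 2013]).

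Our proof combines these two ideas. The combination does not compute the authority vector, since the plane depends on the answer. It suffices for stability because the estimate (4) holds in every plane.

## 6 Discussion

The shortest earlier route to Theorem 1(b) that we know uses the argument of Vu and Lei [2012]. With $E=\tilde S-S$, $\Delta=\tilde a\tilde a^T-aa^T$ and the trace inner product, it runs

$$\tfrac\delta2\|\Delta\|_F^2\le-\langle S,\Delta\rangle\le\langle E,\Delta\rangle\le\|E\|_F\|\Delta\|_F .$$

Like ours, it uses the maximality of $\tilde a$ to avoid tracking eigenvalues. To make it self-contained, one must supply three further arguments:

- the first inequality, which is their curvature lemma;
- the comparison $\|a-\tilde a\|\le\|\Delta\|_F$ between vectors and projections;
- the matrix estimate $\|E\|_F\le k+2\sqrt{dk}$.

The route through [Yu et al., 2015] instead uses Weyl's inequality and a residual estimate, followed by a bound on $E$. In our proof the matrices $E$ and $\Delta$ never appear. The curvature lemma is replaced by reading (3) at two values of $t$, and the matrix estimate by factoring $\tilde z^2-z^2$. Both earlier routes also lose a constant factor, whereas (2) can be an equality.

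Inequality (2) is of the type given by the $\sin2\theta$ theorem [Davis, 1963; Davis and Kahan, 1970]. It can be deduced from that theory after shifting $E$ by a multiple of the identity, so our contribution is the direct proof, not a new matrix perturbation inequality. The general proof, as presented in [Seelmann, 2014], uses a bound for Sylvester equations, a reflection, and a separate argument to exclude $\theta>\pi/4$. Here both halves of (2) are read from the position of $\tilde Z$. On the other hand, the general theorem handles invariant subspaces of any dimension, while our argument treats only the principal eigenvector.

For PageRank, the extra factor $1-\gamma$ in (5) is known [Bianchini et al., 2005]; see also the survey [Langville and Meyer, 2004]. The usual algebraic proof subtracts the two stationarity equations, splits the difference into two terms, and bounds each in the $\ell_1$ norm. Ours sums one inequality, and it obtains the smaller of the old and new scores at each edited page. It is indebted to the coupling proof of Ng et al. The number $s$ is the largest probability with which samples from $p$ and $\tilde p$ can be made to agree, and our inequality for $s$ is a stationary form of their recursion. Working with $s$ directly removes the coupled chain, the passage to the limit and the coupling lemma.
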